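# Wolfe's Reduced Gradient Schemes Need Exponentially Many Steps on Some Linear Programs under Every Basis Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how much the reduced gradient method and its multiobjective extension, the reduced Jacobian method, can gain from the best possible choice of bases and steplengths. For a class of weight functions containing those of Wolfe's discontinuous and continuous schemes, we construct a nondegenerate single-objective linear program with $n$ variables on which halving the optimality gap takes at least $2^{n/6-3}$ iterations. The bound holds for every sequence of bases and feasible steplengths, and for every starting point outside a set of exponentially small relative volume. The program depends on the weight. Its data have polynomial encoding length for the discontinuous scheme, but exponential length for the continuous one. A second construction, with two linear objectives, has polynomial encoding length for both schemes. From a quarter of its feasible set, every run that reaches or accumulates at a Pareto KKT-stationary point uses at least $2^{n/2-3}$ distinct bases.

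**Keywords** Reduced gradient method · Reduced Jacobian method · Multiobjective optimization · Linear programming · Basis rule · Lower bound

**Mathematics Subject Classification** 90C05 · 90C29 · 90C52 · 90C60

## 1 Introduction

Many algorithms for linearly constrained optimization eliminate a set of basic variables and search in the space of the remaining ones. Wolfe's reduced gradient method (RGM) [1] is the classical example. Its iterates need not be vertices, so the current point usually does not determine the basis. In the relative interior of the feasible set every basis is available, including an optimal one, and different bases generally give different directions.

El Maghri and Elboulqe [2] extended RGM to several objectives. Their reduced Jacobian method (RJM) depends on a weight function $\phi$ and contains both the discontinuous and the continuous scheme of Wolfe. Its convergence theorem says that accumulation points are Pareto KKT-stationary (see [3] for a hypothesis on the bases that the proof requires), and gives no iteration bound. The experiments of [2] show few iterations, few basis changes and little dependence on the dimension. Since the algorithm leaves the choice of the basis open, one may hope that a good rule would turn these observations into a guarantee, at least for linear objectives.

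For the simplex method, exponential examples go back to Klee and Minty [4], and many of them are deformed products in the sense of Amenta and Ziegler [5]. They defeat particular pivot rules, or families of rules as in Black [6]. Lower bounds for all rules were obtained for the active-set method by Disser and Mosis [7], with polynomial objectives. Bach, Disser, Huiberts and Mosis [8] then obtained them for the maximization of convex objectives arbitrarily close to linear ones. Both results use the nonlinearity of the objective, as does Wolfe's example of jamming [9]. We know of no earlier superpolynomial lower bound for RGM on linear programs that covers all basis rules.

In this paper, we prove such a bound for a class of weights containing all the examples proposed in [2] (Theorem 3.1). A single objective suffices, and the bases and steplengths may be chosen with full knowledge of the solution. The feasible set is a deformed product of hexagons. The doubling recursion is that of [4], and using scales to impose an order on the variables is familiar from Klee–Minty cubes [4,10]. The new ingredient is a gate that works for every basis: one hexagon can be crossed quickly only while all the preceding ones are in a prescribed position. For the continuous scheme, this construction needs numbers with exponentially many digits. We remove that drawback, by a different argument, when there are two objectives (Theorem 4.1).

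## 2 RJM with Arbitrary Bases and Steplengths

### 2.1 RJM Runs

Let $S=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}$, where $A\in\mathbb R^{m\times n}$ has rank $m<n$. We consider

$$\text{(MOP)}\qquad \text{Min } F(x)=(f_1(x),\dots,f_r(x))\quad\text{subject to}\quad x\in S,$$

with $F$ linear. Additive constants in $F$ play no role. Let $\Lambda$ be the unit simplex of $\mathbb R^r$. In this setting, a feasible point is *Pareto KKT-stationary* iff it minimizes $\lambda\cdot F$ over $S$ for some $\lambda\in\Lambda$.

A *basis* is an index set $B$ with $A_B$ invertible, and $N$ denotes its complement. The set $S$ is *nondegenerate* if each $x\in S$ has a basis with $x_B>0$. The reduced Jacobian is $U_N=JF_N-JF_BA_B^{-1}A_N$.

A *weight* is a function $\phi:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. For $x\in S$ and $\lambda\in\Lambda$, put $u=U_N^{\mathrm T}\lambda$ and, for $i\in N$,

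$$\omega_i=\begin{cases}\phi(x_i),&\text{if } u_i>0,\\ 1,&\text{else.}\end{cases}$$

RJM chooses $\lambda\in\Lambda$ minimizing $\frac12\sum_{i\in N}\omega_iu_i^2$ and takes the direction

$$d_i=-\omega_iu_i\quad(i\in N),\qquad d_B=-A_B^{-1}A_Nd_N.\tag{1}$$

The examples of weights in [2] are $\phi_p(t)=t^p/p$ for $0<p\le1$, and $\phi_0(t)=1$ for $t>0$. When $r=1$, the weights $\phi_0$ and $\phi_1$ give Wolfe's discontinuous and continuous schemes, respectively.

**Definition 2.1** A *run* is a finite or infinite sequence in $S$ of the form $x^{\nu+1}=x^\nu+t_\nu d^\nu$, where $t_\nu\ge0$ and $d^\nu$ is given by (1) at $x^\nu$ for some basis $B_\nu$. A *basis change* occurs when $B_{\nu+1}\ne B_\nu$.

Nothing is required of the bases, and only feasibility is required of the steplengths. Every basis rule, combined with any line search, therefore produces a run.

**Lemma 2.1** ([2, Lemma 3.2]) *The direction (1) satisfies*

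$$\nabla f_j\cdot d\le-\sum_{i\in N}\omega_iu_i^2\qquad(j=1,\dots,r).$$

### 2.2 Standard Form of a Polytope

Our examples are full-dimensional polytopes

$$P=\{\xi\in\mathbb R^{n-m}: s_i(\xi):=\beta_i+a_i\cdot\xi\ge0,\ i=1,\dots,n\}.$$

Given scales $\sigma_i>0$, the injective affine map $x_i=s_i(\xi)/\sigma_i$ sends $P$ onto a set $S$ of the above form. We identify $P$ with $S$.

A set $B$ is a basis iff $x_N$ is a system of coordinates on $\{Ax=b\}$, that is, iff $(a_i)_{i\in N}$ is a basis of $\mathbb R^{n-m}$. Suppose that the gradients of the tight constraints are linearly independent at each point of $P$. Completing them to such a family then shows that $S$ is nondegenerate.

Finally, let $r=1$ and $F=-c\cdot\xi$. Define the *multipliers* $v_i$ of a basis by

$$-c=\sum_{i\in N}v_ia_i,\qquad v_i=0\quad(i\in B).\tag{2}$$

Then $u_i=\sigma_iv_i$, and a step of length $t$ changes the nonbasic slacks by

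$$\Delta s_i=-t\,\sigma_i^2\omega_iv_i\qquad(i\in N).\tag{3}$$

## 3 Single-Objective Lower Bound

In this section $r=1$, and the weight satisfies the following hypothesis.

**(W)** The weight $\phi$ is continuous or equal to $\phi_0$, and

$$\lim_{t\downarrow0}\frac{\phi(t)}{t^2}=+\infty\qquad\text{or}\qquad\lim_{t\to+\infty}\frac{\phi(t)}{t^2}=0.$$

This covers all $\phi_p$ with $0\le p\le1$, and all bounded continuous weights.

### 3.1 The Polytope

Fix an integer $q\ge5$ and put

$$\eta=2^{-2q-4},\qquad \tau_k=(\eta/2)^{q-k}\quad(k=1,\dots,q).$$

With $\xi=(y_1,z_1,\dots,y_q,z_q)$ and $z_0=0$, let $P$ be defined by

$$|y_k|\le2+z_{k-1},\qquad |z_k|+\eta|y_k|\le1-\eta z_{k-1}\qquad(k=1,\dots,q).\tag{4}$$

The objective is $F=-c\cdot\xi$, where $c\cdot\xi=\sum_{k=1}^q\tau_kz_k$.

*Level* $k$ of (4) consists of six linear constraints:

- two *walls*, with slacks $2+z_{k-1}\pm y_k$;
- four *caps*, with slacks $1-\eta z_{k-1}\pm z_k\pm\eta y_k$.

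We number these $n=6q$ constraints level by level, beginning with level 1. Within each level, the walls come before the caps. Here $m=4q$. The starting points will be taken in

$$\Omega=\{\xi\in P:\ z_{q-1}\le1-2^{2-q},\ z_q\le1-2^{2-q}\}.$$

**Lemma 3.1**

(i) *On $P$, we have $|z_k|\le1+2\eta$, $|y_k|\le4$, $s_i\le8$ and $|c\cdot\xi-z_q|\le\eta$.*

(ii) *For any scales, $S$ is nondegenerate.*

(iii) $\operatorname{vol}\Omega\ge(1-20\cdot2^{-q})\operatorname{vol}P$.

*Proof* (i) The first bound follows by induction from $|z_k|\le1+\eta|z_{k-1}|$, and it implies the next two. The last one follows from $(1+2\eta)\sum_{j\ge1}(\eta/2)^j\le\eta$.

(ii) If $|z_{k-1}|\le1+2\eta$, then $0<\eta(2+z_{k-1})<1-\eta z_{k-1}$. So level $k$ defines a hexagon with six genuine edges in the $(y_k,z_k)$-plane. At most two of its constraints are tight at a point, and their gradients with respect to $(y_k,z_k)$ are independent. Since (4) is block triangular, all tight gradients are independent.

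(iii) Put $\alpha=2^{2-q}$ and draw $\xi$ uniformly from $P$. In each hexagon, a section $y_k=\text{const}$ is a centered interval whose half-length lies in $[1-6\eta,1+2\eta]$. The proportion of this interval lying above $1-\alpha$ is at most $(\alpha+2\eta)/(2-12\eta)\le\alpha$. Hence $z_q>1-\alpha$ has probability at most $\alpha$.

Given the coordinates that precede it, $z_{q-1}$ has a density proportional to the area of the last hexagon. This area lies between $4(1-2\eta)(1-6\eta)$ and $4(3+2\eta)(1+2\eta)$, whose ratio is less than 4. Hence $z_{q-1}>1-\alpha$ has probability at most $4\alpha$. The two bounds add up to $20\cdot2^{-q}$. □

**Lemma 3.2** *Let $1\le k\le q$, $\rho\ge\tau_k$ and $\psi(\xi)=\rho z_k+\sum_{j<k}\tau_jz_j$. If $\xi\in P$ and $\psi(\xi)\ge\max_P\psi-\eta\tau_1$, then $\xi$ belongs to*

$$\Gamma_k:=\{\xi\in P:\ z_k\ge1-3\eta,\ \ z_j\le-1+3\eta\ \ (1\le j<k)\}.$$

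*Proof* The functions

$$e_k=1-\eta z_{k-1}-z_k,\qquad e_j=1-\eta z_{j-1}+z_j\quad(1\le j<k)$$

are nonnegative on $P$. They vanish simultaneously at a point of $P$ with $y=0$ and $z_j=0$ for $j>k$.

Put $\rho_k=\rho$ and $\rho_j=\eta\rho_{j+1}-\tau_j$ for $j<k$. Since $\eta\tau_{j+1}=2\tau_j$, downward induction gives $\rho_j\ge\tau_j\ge\tau_1$. By the choice of the $\rho_j$, the function $\psi+\sum_{j\le k}\rho_je_j$ is constant. Therefore

$$\max_P\psi-\psi(\xi)=\sum_{j\le k}\rho_je_j(\xi).\tag{5}$$

The hypothesis now gives $e_j(\xi)\le\eta$ for all $j\le k$, and the result follows from $|z_{j-1}|\le2$. □

### 3.2 The Scales

Choose an integer $L\ge1/\tau_1$ such that, for every basis,

$$\|\xi\|_\infty\le L\max_{i\in N}|a_i\cdot\xi|\quad(\forall\xi\in\mathbb R^{2q}),\qquad \frac1L\le|v_i|\le L\quad\text{whenever } v_i\ne0.\tag{6}$$

The vectors $a_i/\eta$ and $c/\tau_1$ are integral, with entries bounded by $2^{O(q)}$ and $2^{O(q^2)}$, respectively. By Cramer's rule, we may take $\log L=O(q^2)$. Put

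$$\theta=\frac{\eta}{nL^2},\qquad R=\frac{8L^2}{\theta},$$

and, for $\sigma>0$,

$$\underline w(\sigma)=\sigma^2\min\Big(1,\inf_{[\theta/\sigma,\,8/\sigma]}\phi\Big),\qquad \overline w(\sigma)=\sigma^2\max\Big(1,\sup_{[0,\,8/\sigma]}\phi\Big).$$

Both quantities are positive and finite under (W).

**Lemma 3.3** *There exist rational scales $\sigma_1,\dots,\sigma_n>0$ such that*

$$\underline w(\sigma_i)\ge R\,\overline w(\sigma_j)\qquad\text{whenever } i<j.\tag{7}$$

*For $\phi=\phi_0$, one may take $\sigma_i=R^{n-i}$.*

*Proof* Suppose that the first limit in (W) holds. On $[\theta/\sigma,8/\sigma]$ we have $\sigma^2\phi(t)\ge\theta^2\phi(t)/t^2$, so $\underline w(\sigma)\to+\infty$ as $\sigma\to+\infty$. We then choose $\sigma_n,\sigma_{n-1},\dots,\sigma_1$ in turn, each large enough.

If the second limit holds, then $\overline w(\sigma)\to0$ as $\sigma\downarrow0$. We choose $\sigma_1,\dots,\sigma_n$ in turn, each small enough. For $\phi_0$, both functions equal $\sigma^2$. □

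From now on, the scales satisfy (7).

### 3.3 RJM Stages

At an iteration of a run, call $i\in N$ *eligible* if

$$v_i<0,\qquad\text{or}\qquad v_i>0\ \text{ and }\ s_i\ge\theta.$$

The *leader* $\ell$ is the least eligible index, with $\ell=n+1$ if there is none. By (2) and (6), the current point satisfies

$$v_i\ge0\quad\text{and}\quad v_is_i\le L\theta\qquad(\forall i<\ell).\tag{8}$$

A *stage* of a finite run is a maximal block of consecutive iterations with the same basis and the same leader. In the rest of this section, $\Delta$ denotes the change over a whole stage.

**Lemma 3.4** *Over a stage, $|\Delta s_i|\le\theta$ for all $i\in N\setminus\{\ell\}$.*

*Proof* Let $i<\ell$. If $v_i=0$, then $s_i$ is constant by (3). Otherwise $s_i$ starts below $\theta$, does not increase and remains nonnegative.

Let $i>\ell$, and let $T$ be the sum of the steplengths in the stage. At each of its iterations, $\sigma_\ell^2\omega_\ell\ge\underline w(\sigma_\ell)$, because $\ell$ is eligible. The slack $s_\ell$ is monotone and stays in $[0,8]$. So (3) and (6) give $T\,\underline w(\sigma_\ell)/L\le8$. Hence, by (7),

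$$|\Delta s_i|\le T\,\overline w(\sigma_i)L\le 8L^2/R=\theta.\qquad\square$$

Call a stage a *$k$-jump* if $|\Delta z_k|>16\eta=4^{-q}$. The next result is the gate announced in the introduction.

**Proposition 3.1** *For $2\le k\le q$, every $k$-jump starts at a point of $\Gamma_{k-1}$.*

*Proof* Consider a $k$-jump, with nonbasic set $N$ and leader $\ell$.

First, $N$ contains no cap of level $k$ other than possibly $\ell$. Indeed, for such a cap, Lemmas 3.4 and 3.1(i) would give

$$|\Delta z_k|\le\theta+\eta|\Delta y_k|+\eta|\Delta z_{k-1}|\le12\eta.$$

Second, $\ell$ comes after the walls of level $k$. Suppose the contrary. Then $N$ contains no cap of level $k$ at all. Let $\bar\xi$ be the unique solution of

$$a_\ell\cdot\bar\xi=1,\qquad a_i\cdot\bar\xi=0\quad(i\in N\setminus\{\ell\}).$$

The equations of levels at most $k$, which include the first equation, do not involve the coordinates $z_k,y_{k+1},\dots,z_q$. The other equations involve only these coordinates and are homogeneous. By uniqueness, these coordinates of $\bar\xi$ vanish. Lemma 3.4 and (6) then give

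$$|\Delta z_k|\le\|\Delta\xi-(\Delta s_\ell)\bar\xi\|_\infty\le L\theta\le\eta,$$

a contradiction.

Now let $v_+$ and $v_-$ be the multipliers of the walls of level $k$. They are nonnegative by (8). Let $v_c$ be the multiplier of the cap of level $k$ lying in $N$, with $v_c=0$ if there is none. The $y_k$-component of (2) gives $|v_+-v_-|=\eta|v_c|$. Consequently,

$$\rho:=\tau_{k-1}+v_++v_--\eta v_c\ \ge\ \tau_{k-1}.$$

Let $I$ be the set of constraints of levels less than $k$. The components of (2) along $y_1,z_1,\dots,y_{k-1},z_{k-1}$ say that, for some constant $C$,

$$\psi(\xi):=\rho z_{k-1}+\sum_{j<k-1}\tau_jz_j=C-\sum_{i\in I}v_is_i(\xi)\qquad(\forall\xi).$$

Every index of $I$ is less than $\ell$. So (8) shows that $\psi\le C$ on $P$, and that at the initial point of the stage,

$$\psi\ge C-nL\theta\ge C-\eta\tau_1.$$

Lemma 3.2 places this point in $\Gamma_{k-1}$. □

### 3.4 Exponential Lower Bound

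**Theorem 3.1** *Assume (W) and let $q\ge5$. The above linear program has rational data, $n=6q$ variables and a bounded nondegenerate feasible set, in which $\Omega$ has relative volume at least $1-20\cdot2^{-q}$. Let $F^*$ be its optimal value. Every run that starts at $x^0\in\Omega$ and ends at a point $x$ with*

$$F(x)-F^*\le\tfrac12\big(F(x^0)-F^*\big)$$

*contains*

(i) *at least $2^{q-3}$ iterations;*

(ii) *at least $2^{q-3}/(2q+1)-1$ basis changes.*

*For $\phi=\phi_0$, the data can be chosen with encoding length polynomial in $n$.*

*Proof* We show that the run has at least $2^{q-3}$ stages. We may assume that it has fewer than $2^q$. Call the endpoints of the stages *nodes*. The stages that are not $k$-jumps change $z_k$ by less than $2^q4^{-q}$ in total. Thus:

$$\text{if } z_k \text{ differs by at least } 2^{-q} \text{ at two nodes, a } k\text{-jump lies between them.}\tag{9}$$

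Call a node *$k$-low* if $z_j\le-1/2$ for $1\le j\le k$. Call it *$k$-high* if $z_k\ge1/2$ and $z_j\le-1/2$ for $1\le j<k$. We claim that at least $2^{k-1}$ stages separate a $k$-low node from a $k$-high node, in whichever order they occur.

This is clear for $k=1$. For $k\ge2$, (9) provides a $k$-jump between the two nodes. Its initial node is $(k-1)$-high by Proposition 3.1, whereas both given nodes are $(k-1)$-low. By induction, there are at least $2^{k-2}$ stages on each side of that initial node. This proves the claim.

The point with $z_q=1$ and all other coordinates zero is feasible, so $F^*\le-1$. By Lemma 3.1(i), the initial gap is at least $2^{2-q}-\eta$. Halving it increases $z_q$ by at least

$$\tfrac12(2^{2-q}-\eta)-2\eta\ge2^{-q}.$$

By (9), the run contains a $q$-jump. Its initial node $\xi'$ lies in $\Gamma_{q-1}$ and is therefore $(q-2)$-low.

Between $x^0$ and $\xi'$, the coordinate $z_{q-1}$ increases by at least $2^{2-q}-3\eta\ge2^{-q}$. Hence there is an earlier $(q-1)$-jump, whose initial node is $(q-2)$-high. The claim gives at least $2^{q-3}$ stages, and (i) follows.

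While the basis is unchanged, the multipliers are constant, and by (3) an ineligible index remains ineligible. The leader is then nondecreasing and takes at most $2q+1$ values. So a run with $J$ basis changes has at most $(J+1)(2q+1)$ stages, which proves (ii).

For $\phi_0$, the scales $R^{n-i}$ have $O(q^3)$ digits, and the standard form is obtained from (4) by Gaussian elimination. □

**Remark 3.1**

1. The bound extends to any number of objectives by repeating $F$, since this does not alter (1).

2. Only the bounds $\underline w$ and $\overline w$ on the weight were used. Given $K\ge1$, take $\sigma_n=8$ and $\sigma_i=RK\sigma_{i+1}^2/\theta$. This one program serves for all weights with $t\le\phi(t)\le K$ on $]0,1]$, even if the weight changes with the coordinate and the iteration. These scales have exponentially many digits. For $\phi_1$, Theorem 3.1 thus excludes a bound polynomial in $n$, but not one polynomial in the encoding length.

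3. The program is easy for the simplex method with suitable pivots. Start at any vertex and use (5) with $k=q$ and $\rho=1$. For $j=q,\dots,1$, follow at most three edges of the $j$th hexagon, decreasing $e_j$ to zero and keeping the tight constraints of the other levels. This reaches the optimum in at most $n/2$ improving pivots. The obstruction therefore lies in the direction (1).

## 4 Biobjective Lower Bound

We now obtain data of polynomial length for each weight $\phi_p$ by using two objectives. In this section, we assume only that, for some integer $K\ge1$,

$$\phi(t)\ge t^2\quad(0\le t\le1),\qquad \phi(t)\le K\max(1,t)\quad(t\ge0).\tag{10}$$

Each $\phi_p$ with $0\le p\le1$ satisfies (10), and $K=1$ serves for both schemes of Wolfe.

### 4.1 The Program

Let $q\ge2$, $y_0=0$, and let $Q\subset\mathbb R^q$ be the Klee–Minty cube

$$s_j^-:=y_j-\tfrac13y_{j-1}\ge0,\qquad s_j^+:=1-\tfrac13y_{j-1}-y_j\ge0\qquad(j=1,\dots,q).$$

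Its slacks lie in $[0,1]$, and at most one slack of each pair vanishes at a point. Gärtner, Helbling, Ota and Takahashi [11] showed that this cube has a planar projection with $2^q$ vertices. We use a projection onto points of a parabola, as is done for another polytope in [8]. Put

$$g(y)=y_q,\qquad h(y)=\sum_{j=1}^q9^{j-q}s_j^-.$$

Since $s_j^-s_j^+=s_j^--y_j^2+y_{j-1}^2/9$, we have

$$h-g^2=\sum_{j=1}^q9^{j-q}s_j^-s_j^+.$$

Hence $h\ge g^2$ on $Q$, with equality at the vertices, and $0\le g,h\le1$.

Let $\mathcal C$ be the set of values of $g$ at the vertices, and put $\gamma=3^{1-q}$. At a vertex, $y_j$ equals $y_{j-1}/3$ or $1-y_{j-1}/3$. By induction, $\mathcal C$ consists of $2^q$ distinct multiples of $\gamma$, including 0 and 1, and half of them lie in $[2/3,1]$.

Let $\pi$ be the piecewise affine interpolant of $t^2$ on $\mathcal C$. It is convex and 2-Lipschitz. By convexity,

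$$E:=h-\pi(g)\in[0,1]\quad\text{on } Q.$$

For $\mu\in\mathbb R$, write $h_\mu=h-\mu g$ and

$$\chi(\mu)=\min_Qh_\mu=\min_{a\in\mathcal C}(a^2-\mu a)=\min_{0\le t\le1}(\pi(t)-\mu t).$$

The program consists in minimizing, over $(y,\zeta)\in Q\times[0,4]$, the objectives

$$f_1=h-3\zeta+8(g-\zeta),\qquad f_2=h-3\zeta-8(g-\zeta).\tag{11}$$

Its $n=2q+2$ standard-form variables are the slacks of $Q$ together with $M\zeta$ and $M(4-\zeta)$, where

$$\kappa=\gamma^3/16,\qquad M=484Kq/\kappa^2.$$

The feasible set is nondegenerate by Sect. 2.2. For $\lambda\in\Lambda$,

$$\lambda\cdot F=h_\mu-(3-\mu)\zeta,\qquad\text{where }\ \mu=8(\lambda_2-\lambda_1)\in[-8,8].\tag{12}$$

### 4.2 Fast and Slow Steps

A nonbasic set consists of a set $N'$ of $q$ slacks of $Q$ and one of the last two variables. Let $y^{N'}$ be the point, possibly outside $Q$, at which the slacks of $N'$ vanish. At an iteration, let $\mu$ correspond to the chosen $\lambda$, and put

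$$D=\sum_{i\in N'}\omega_iu_i^2.$$

The step is *fast* if $D\ge\kappa^2/q$, and *slow* otherwise. Here $\Delta$ denotes the change over one step.

**Lemma 4.1**

(i) *A fast step satisfies $\Delta E\le-6|\Delta g|$.*

(ii) *For a slow step, $|h_\mu(y^{N'})-\chi(\mu)|\le\kappa$. Moreover, $h_\mu\le\chi(\mu)+\kappa$ and $E\le\kappa$ on the whole segment covered by the step.*

*Proof* (i) Dots denote derivatives along $d$. By (10) and (12), the nonbasic variable attached to $\zeta$ has $\omega_i\le4KM$ and $|u_i|\le11/M$. Hence $|\dot\zeta|\le44K/M$. Lemma 2.1, applied to both objectives, gives

$$\dot h-3\dot\zeta+8|\dot g-\dot\zeta|\le-D.$$

Therefore

$$\dot h+8|\dot g|\le-D+11|\dot\zeta|\le-D+\kappa^2/q\le0.$$

The assertion follows because $\pi$ is 2-Lipschitz.

(ii) We have the identity $h_\mu(y)=h_\mu(y^{N'})+\sum_{i\in N'}u_is_i(y)$. Also, $h_\mu$ does not increase along the step, since $\dot h_\mu=-D$. Let $y$ be the initial point of the step and $y'$ any point of its segment. As all slacks lie in $[0,1]$,

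$$h_\mu(y^{N'})-\sum_{u_i<0}|u_i|\ \le\ \chi(\mu)\ \le\ h_\mu(y')\ \le\ h_\mu(y^{N'})+\sum_{u_i>0}u_is_i(y),$$

where the sums are over $N'$. By (10) and the Cauchy–Schwarz inequality, the two sums add up to at most $\sqrt{qD}\le\kappa$. This proves the first two bounds. The last follows from $\pi(g)-\mu g\ge\chi(\mu)$. □

Let $a<a'$ be consecutive elements of $\mathcal C$. We say that a basis *serves* $[a,a']$ if, for some $\mu$,

$$|\mu-a-a'|\le\gamma^2/4,\qquad |h_\mu(y^{N'})-\chi(\mu)|\le\kappa.\tag{13}$$

**Lemma 4.2** *A basis serves at most two such intervals.*

*Proof* Suppose that it serves three, with parameters $\mu_1,\mu_2,\mu_3$ from left to right. The sums of the endpoints of distinct intervals differ by at least $2\gamma$, so $\mu_{i+1}-\mu_i\ge\gamma$.

Let $[a,a']$ be the middle interval. For $e\in\{a,a'\}$, the function $\mu\mapsto e^2-\mu e-\chi(\mu)$ is nonnegative, is 1-Lipschitz and vanishes at $a+a'$. Its value at $\mu_2$ is thus at most $\gamma^2/4$. It follows that

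$$\chi(\mu_2)-\chi(\mu_1)\ge-a(\mu_2-\mu_1)-\gamma^2/4,$$

$$\chi(\mu_3)-\chi(\mu_2)\le-a'(\mu_3-\mu_2)+\gamma^2/4.$$

By (13), each difference $\chi(\mu_{i+1})-\chi(\mu_i)$ is within $2\kappa$ of $-g(y^{N'})(\mu_{i+1}-\mu_i)$. Since $(\gamma^2/4+2\kappa)/\gamma<\gamma/2$, we obtain

$$a'-\gamma/2<g(y^{N'})<a+\gamma/2.$$

This contradicts $a'-a\ge\gamma$. □

### 4.3 Number of Distinct Bases

**Theorem 4.1** *Assume (10) and let $q\ge2$. The program (11) has $n=2q+2$ variables, a bounded nondegenerate feasible set, and encoding length polynomial in $q$ and $\log K$. Consider a run starting in the set $\{g\le1/2,\ \zeta\le2\}$, which has relative volume $1/4$. If the run reaches or accumulates at a Pareto KKT-stationary point, then it uses at least $2^{q-2}$ distinct bases.*

*Proof* The encoding length is clear from the construction. The volume follows from the symmetry $y_q\mapsto1-y_q$ of $Q$.

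Let $(y^*,\zeta^*)$ be the stationary point. By Lemma 2.1, neither objective is larger there than at the start. Since $g,h\in[0,1]$, the inequality for $f_2=h-8g+5\zeta$ gives $\zeta^*\le2+9/5<4$. The point minimizes (12) for some $\mu$, and $\zeta^*<4$ forces $\mu\ge3$. If $g<1$, then $h_\mu\ge g^2-\mu g>1-\mu\ge\chi(\mu)$. Hence $g(y^*)=1$.

Let $a<a'$ be consecutive elements of $\mathcal C\cap[2/3,1]$, and let $\bar a$ be their midpoint. Consider the first step along which $g$ reaches $\bar a$. We claim that the segment of some slow step contains a point $y'$ with $|g(y')-\bar a|\le\gamma/4$.

This is clear if the step considered is slow. Otherwise, take the maximal block of consecutive fast steps ending with it. By Lemma 4.1(i), the total variation of $g$ over the block is at most one sixth of the initial value of $E$. The block cannot begin at $x^0$, since $\bar a>2/3=1/2+1/6$. So it begins at the endpoint $y'$ of a slow step, where $E\le\kappa$. Then $|g(y')-\bar a|\le\kappa/6\le\gamma/4$, which proves the claim.

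Let $\mu$ be the parameter of this slow step. On $[a,a']$, the function $\pi(t)-\mu t$ is affine with slope $a+a'-\mu$, and it is at least $\chi(\mu)$. By Lemma 4.1(ii), its value at $g(y')$ is at most $\chi(\mu)+\kappa$. The point $g(y')$ lies in $[a+\gamma/4,a'-\gamma/4]$, so

$$|\mu-a-a'|\le4\kappa/\gamma=\gamma^2/4.$$

Together with Lemma 4.1(ii), this shows that the basis of this step serves $[a,a']$.

There are $2^{q-1}-1$ such intervals. By Lemma 4.2, the run uses at least $\lceil(2^{q-1}-1)/2\rceil=2^{q-2}$ distinct bases. □

**Remark 4.1** A program with $n$ variables has fewer than $2^n$ bases. The bound of Theorem 4.1 is therefore optimal up to a constant factor in the exponent.

## 5 Conclusions

For the weights proposed in [2], no rule for choosing bases and steplengths gives RJM an iteration bound polynomial in the dimension. This is already true for one linear objective, for the task of halving the optimality gap, and for all but an exponentially small fraction of the starting points. Bounds polynomial in the encoding length are excluded as well, for Wolfe's discontinuous scheme with one objective and for each $\phi_p$, $0\le p\le1$, with two objectives. A polynomial variant of the method must therefore change the direction itself, for instance by rescaling the variables.

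Two cases are left open. The first is whether the continuous scheme with a single objective admits runs of length polynomial in the encoding length. The second concerns weights such as $\phi(t)=t^2$, which satisfies neither (W) nor (10). For this weight, the rate (3) of a decreasing slack does not depend on its scale, so our constructions do not apply.
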